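# Optimality of the Straight Crack in an Isotropic Elastic Plane under Nearly Equibiaxial Tension

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which crack of a given length releases the most energy in a homogeneous, uniformly stressed elastic plane. All rectifiable sets compete, so cracks may be curved, branched, or made of infinitely many pieces. The faces are either traction free or subject to the frictionless nonpenetration condition. For an isotropic body under equibiaxial tension or internal pressure, we prove that the solutions are exactly the straight cracks, and we give a stability estimate. The result persists for tensile loads whose ratio of principal stresses lies in a universal neighborhood of one, which we do not compute; the crack is then normal to the larger stress. For every tensile load, including uniaxial tension, no crack exceeds the best straight one by more than the factor $(2+\sqrt5)/4<1.06$. For each anisotropic material, we prove that a straight crack is optimal under one distinguished load. Applications concern small cracks in isotropic bodies with rigid inclusions and the variational model of fluid-driven fracture.

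**Keywords** Crack shape · Nonpenetration condition · Griffith energy · Isoperimetric inequality · Ray transform · Control problem

## 1 Introduction

The energy theory of brittle fracture starts from one explicit computation [1, 2]. A straight crack of length $L$ in an isotropic plane, perpendicular to the largest principal stress $\sigma_2>0$, releases the energy

$$W_G=\frac{\pi\sigma_2^2L^2}{4E},\tag{1}$$

where $E$ is the plane Young modulus. Real flaws are curved, branched or fragmented. Formula (1) is a safe estimate for them only if no other shape of the same length releases more. This is an optimal control problem in which the crack is the control.

Problems of this kind were studied in [3, 4] for cracks obeying the nonpenetration condition; see [5] for the model. Khludnev, Leugering and Specovius-Neugebauer [4] take the energy release rate as the cost and prove that optimal crack and inclusion shapes exist in bounded, weakly closed families of graphs. Their compactness argument does not identify the shapes, and they leave optimality conditions open. The comparison of all crack shapes is also central to the variational theory of fracture [6]. There the straight pressurized crack is a standard reference solution [7], with straightness taken as an assumption.

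The results known to us on this comparison are local or have unspecified constants. Buchel and Sethna [8] expanded the released energy to second order about a straight cut under equibiaxial tension. Estimates for short cracks of general shape appear in the study of crack initiation [9], and Korn inequalities for functions with a small jump set [10] give the order $L^2$. Infinitesimal extensions of an existing crack are compared in [11, 12]. Recently, Labourie, Lemenant and Nahon [13] found a monotonicity formula for connected cracks and deduced that, at a tip in pure opening mode, straight continuation is the best kink direction. In antiplane shear, the global question for connected cracks reduces by conformal mapping to the classical bound $L/4$ for logarithmic capacity [14]. That reduction is not available in plane elasticity.

We solve the global problem for an open set of loads. Let the material be isotropic, with principal stresses $\sigma_1\le\sigma_2$. Our main result, Theorem 4.2, gives an absolute constant $\eta_0>0$ such that, for

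$$0<(1-\eta_0)\sigma_2\le\sigma_1\le\sigma_2,\tag{2}$$

every rectifiable crack of length $L$ releases at most $W_G$. Equality holds only for segments normal to a direction of largest stress. This is true with and without the nonpenetration condition, and no smoothness or connectedness is assumed. We do not compute $\eta_0$, and we do not prove exact optimality under uniaxial tension. For all $0\le\sigma_1\le\sigma_2$, we prove the bound $\frac{2+\sqrt5}{4}W_G$.

The proof integrates the longitudinal strain along straight lines. The integral vanishes on every line that misses the crack, while its $H^{1/2}$ seminorm in the transverse variable is controlled by the elastic energy. The Plancherel identity behind this is classical in tensor tomography [15], as is the observation that such integrals see only boundary displacements [16]. The one-dimensional inequality we use is also known and follows from rearrangement [17]. Combining these facts settles the equibiaxial case. Unequal principal stresses need a further argument, which shows that the moment tensor of the crack opening is nonnegative up to an error *linear* in the energy deficit. Stability results for related problems, with other rates, are found in [18, 19]; we prove the estimates we need directly.

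Section 2 states the problem. Section 3 bounds the released energy by the projections of the crack. In Sect. 4 we solve the control problem, using a stability theorem proved in Sect. 5. Section 6 treats bodies with inclusions and crack growth.

## 2 Formulation of the Problem

A *crack* is a countably rectifiable Borel set $\gamma\subset\mathbb R^2$ of length $L=\mathcal H^1(\gamma)\in(0,\infty)$, with a measurable unit normal $\nu$. Integrals over subsets of $\gamma$ are taken with respect to $\mathcal H^1$. Cracks that differ by a null set are identified.

Let $V(\gamma)$ be the space of compactly supported $u\in SBD(\mathbb R^2)$ whose jump set lies in $\gamma$ and whose strain $\varepsilon(u)$ is in $L^2$. Thus $u\in L^1$, and its distributional symmetric gradient is

$$\varepsilon(u)\,dx+[u]\odot\nu\;\mathcal H^1|_\gamma .$$

Here $[u]=u^+-u^-$, and $\odot$ is the symmetrized tensor product. If $\gamma$ is a smooth arc in a bounded smooth domain $\Omega$, as in [4], then $V(\gamma)$ contains the zero extension of every field in $H^1(\Omega\setminus\bar\gamma)^2$ that vanishes on $\partial\Omega$. The nonpenetrating displacements form the cone

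$$V^+(\gamma)=\{u\in V(\gamma)\mid [u]\cdot\nu\ge0\text{ on }\gamma\}.$$

Let $A$ be a constant elasticity tensor, symmetric and positive definite. Let $\sigma$ be a constant symmetric stress with eigenvalues $\sigma_1\le\sigma_2$. Put

$$a(u)=\int_{\mathbb R^2}A\varepsilon(u):\varepsilon(u),\qquad M(u)=\int_\gamma[u]\odot\nu=-\int_{\mathbb R^2}\varepsilon(u).$$

Adding $u$ to the homogeneous displacement $(A^{-1}\sigma)x$ changes the elastic energy by

$$\Pi_\sigma(u)=\tfrac12a(u)-\sigma:M(u).$$

For $\sigma=p\,\mathrm{Id}$, this is also the potential energy of an otherwise unloaded body with pressure $p$ in the crack, since $\operatorname{tr}M(u)$ is the opening area. The released energies for traction-free and for nonpenetrating faces are

$$W(\gamma)=-\inf_{V(\gamma)}\Pi_\sigma,\qquad W^+(\gamma)=-\inf_{V^+(\gamma)}\Pi_\sigma .$$

Clearly $0\le W^+\le W$. The control problem is:

$$\text{maximize } W^+(\gamma),\text{ or }W(\gamma),\text{ over all cracks of length }L.\tag{3}$$

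For $\theta\in[0,\pi)$, let $t=(\cos\theta,\sin\theta)$ and $n=(\sin\theta,-\cos\theta)$. Write $\langle g\rangle=\frac1\pi\int_0^\pi g\,d\theta$. The Young modulus in the direction $t$ is

$$E(\theta)=\big(A^{-1}(t\otimes t):(t\otimes t)\big)^{-1}.$$

For an isotropic material with Lamé constants $\lambda,\mu$, it is the constant $E=4\mu(\lambda+\mu)/(\lambda+2\mu)$.

We also use the projections of the crack and the tensor of its normals:

$$P_\theta=\{x\cdot n\mid x\in\gamma\},\quad w(\theta)=|P_\theta|,\quad \bar w(\theta)=\int_\gamma|\nu\cdot t|,\quad N=\int_\gamma\nu\otimes\nu .$$

By the area formula, $\bar w$ is the measure of $P_\theta$ counted with multiplicity. Hence

$$w^2\le\bar w^2\le L\;t\cdot Nt,\qquad \operatorname{tr}N=L.\tag{4}$$

Finally, with $\hat f(k)=\int f(x)e^{-ik\cdot x}dx$, we define for $f\in L^2(\mathbb R)$

$$\|f\|_*^2=\frac1{2\pi}\int|k||\hat f(k)|^2dk=\frac1{2\pi}\iint\frac{(f(s)-f(s'))^2}{(s-s')^2}\,ds\,ds',\tag{5}$$

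and we set $b(y)=\sqrt{(1-y^2)_+}$.

## 3 Projection Estimates for the Released Energy

For $u\in V(\gamma)$, define

$$I_\theta(s)=-\int_{\mathbb R}t\cdot\varepsilon(u)(sn+rt)\,t\;dr .$$

This is a compactly supported $L^2$ function, and

$$\int I_\theta\,ds=t\cdot M(u)t.\tag{6}$$

We use the slicing theorem for $SBD$ [20]. For every $\theta$ and almost every $s$, the function $r\mapsto u(sn+rt)\cdot t$ belongs to $SBV(\mathbb R)$. The absolutely continuous part of its derivative is $t\cdot\varepsilon(u)t$, and its jumps are those of $u\cdot t$ at the points where the line crosses $\gamma$. Since this function has compact support,

$$I_\theta(s)=\sum_{x\in\gamma,\ x\cdot n=s}\operatorname{sign}(\nu(x)\cdot t)\,[u](x)\cdot t\qquad\text{for a.e. }s.\tag{7}$$

In particular, $I_\theta=0$ almost everywhere outside $P_\theta$.

By the Cauchy–Schwarz inequality, $A\xi:\bar\xi\ge E(\theta)|t\cdot\xi t|^2$ for every complex symmetric matrix $\xi$. Also $\hat I_\theta(k)=-t\cdot\widehat{\varepsilon(u)}(kn)\,t$. Plancherel's theorem in polar coordinates therefore gives

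$$a(u)\ge\frac1{4\pi^2}\int_0^\pi E(\theta)\int_{\mathbb R}|k||\hat I_\theta(k)|^2dk\,d\theta=\tfrac12\big\langle E\,\|I_\theta\|_*^2\big\rangle.\tag{8}$$

Let $\rho(\theta)$ be a bounded measurable function such that

$$2\langle\rho\;t\otimes t\rangle=\sigma.\tag{9}$$

From (6) and (8),

$$\Pi_\sigma(u)\ge\Big\langle\frac E4\|I_\theta\|_*^2-2\rho\int I_\theta\Big\rangle.\tag{10}$$

Lemma 3.1 below gives $|\int I_\theta|\le\sqrt{\pi/8}\;w\,\|I_\theta\|_*$. We insert this in (10) and minimize over the number $\|I_\theta\|_*$ for each $\theta$. This proves the following estimate.

**Theorem 3.1** *For every $A$, every crack $\gamma$, and every bounded $\rho$ satisfying* (9),

$$W(\gamma)\le\frac\pi2\Big\langle\frac{\rho^2w^2}{E}\Big\rangle.\tag{11}$$

We now prove the lemma, in a way that gives the remainder needed in Sect. 5.

**Lemma 3.1** *Let $f\in H^{1/2}(\mathbb R)$ vanish almost everywhere outside a set $P$ of finite measure. Then*

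$$D(f,P):=\|f\|_*^2-2\int f+\frac\pi8|P|^2\ge0,\qquad\Big(\int f\Big)^2\le\frac\pi8|P|^2\|f\|_*^2 .$$

*Proof* The second inequality follows by applying the first to the multiples of $f$. The first is trivial if $|P|=0$. Replacing $(f,P)$ by $(rf(\cdot/r),rP)$ multiplies $D$ by $r^2$, so we may assume $|P|=2$.

We close the gaps of $P$. Put

$$Y(s)=|P\cap(-\infty,s)|-1,\qquad X(y)=\inf\{s\mid Y(s)\ge y\},\quad |y|<1 .$$

The increasing map $X$ carries Lebesgue measure on $(-1,1)$ to Lebesgue measure on $P$. It satisfies $Y(X(y))=y$, and hence $|X(y)-X(y')|\ge|y-y'|$. Write $f=f_+-f_-$, and let $g=f_+\circ X$ on $(-1,1)$ and $g=0$ elsewhere.

For the kernel $k_\epsilon(s)=\min(s^{-2},\epsilon^{-2})$ and any $h\in L^2$,

$$\tfrac12\iint(h(s)-h(s'))^2k_\epsilon(s-s')=\|k_\epsilon\|_{L^1}\|h\|_{L^2}^2-\iint h(s)h(s')k_\epsilon(s-s').$$

Apply this to $f_+$ and $g$, which have the same $L^2$ norm, and let $\epsilon\to0$. Monotone convergence gives $\|f_+\|_*^2=\|g\|_*^2+R$, where

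$$R=\frac1\pi\int_{-1}^1\!\int_{-1}^1g(y)g(y')\Big(\frac1{(y-y')^2}-\frac1{(X(y)-X(y'))^2}\Big)dy\,dy'\tag{12}$$

has a nonnegative integrand.

It is classical that $(-\partial^2)^{1/2}b$, the Hilbert transform of $b'$, belongs to $L^{3/2}(\mathbb R)$ and equals $1$ on $(-1,1)$. Since $H^{1/2}\subset L^3$, it follows that

$$\|g-b\|_*^2=\|g\|_*^2-2\int g+\frac\pi2 .$$

By (5), $\|f\|_*^2\ge\|f_+\|_*^2+\|f_-\|_*^2$. Also $\int f\le\int g$. Therefore

$$D(f,P)\ge\|g-b\|_*^2+\|f_-\|_*^2+R\ge0.\tag{13}$$

□

For isotropic materials, (11) leads to an explicit bound for every load.

**Theorem 3.2** *Let $A$ be isotropic. For every $\sigma$ and every crack,*

$$W(\gamma)\le\frac{\pi L}{4E}\Big(\int_\gamma|\sigma\nu|^2+\frac12(\sigma_2-\sigma_1)^2\sqrt{\det N}\Big).\tag{14}$$

*In particular, $W\le W_G$ if $\sigma_1=\sigma_2$; $\;W\le\frac{2+\sqrt5}4W_G$ if $0\le\sigma_1\le\sigma_2$; and $W\le2W_G$ if $|\sigma_1|\le\sigma_2$.*

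*Proof* Use the principal axes of $N$. Choose $\alpha,\beta>0$ with $N\le\operatorname{diag}(\alpha^2,\beta^2)$, and put $q=\alpha^2t_1^2+\beta^2t_2^2$. Elementary integration gives

$$\Big\langle\frac{t_1^4}q\Big\rangle=\frac{\alpha+2\beta}{2\alpha(\alpha+\beta)^2},\quad\Big\langle\frac{t_1^2t_2^2}q\Big\rangle=\frac1{2(\alpha+\beta)^2},\quad\Big\langle\frac{t_2^4}q\Big\rangle=\frac{2\alpha+\beta}{2\beta(\alpha+\beta)^2}.$$

Write $\sigma_{11}=m+d$ and $\sigma_{22}=m-d$. These formulas show that

$$\rho=m+\frac{\alpha+\beta}{q}\Big(d(\alpha t_1^2-\beta t_2^2)+(\alpha+\beta)\sigma_{12}t_1t_2\Big)$$

satisfies (9). The product $\rho q$ is a quadratic form $t\cdot Bt$, so

$$\begin{aligned}2\langle\rho^2q\rangle=B:\sigma&=m^2(\alpha^2+\beta^2)+2md(\alpha^2-\beta^2)+(\alpha+\beta)^2(d^2+\sigma_{12}^2)\\&=\alpha^2|\sigma e_1|^2+\beta^2|\sigma e_2|^2+\tfrac12\alpha\beta(\sigma_2-\sigma_1)^2 .\end{aligned}$$

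Apply (11) and (4), and let $\alpha^2,\beta^2$ decrease to the eigenvalues of $N$. This gives (14).

In the principal axes of $\sigma$, write $N_{11}=Lx^2$ and $N_{22}=Ly^2$, where $x,y\ge0$ and $x^2+y^2=1$. Since $\det N\le N_{11}N_{22}$, the bracket in (14) is at most

$$L\big(\sigma_1^2x^2+\sigma_2^2y^2+\tfrac12(\sigma_2-\sigma_1)^2xy\big).$$

This expression is convex in $\sigma_1$. For $\sigma_1=\sigma_2$, $0$, $-\sigma_2$, its maximum over $x,y$ is $L\sigma_2^2$ times $1$, $(2+\sqrt5)/4$, $2$, respectively. □

*Remark 3.1* The right-hand side of (14) is the classical expression for the energy released by an elliptical hole (see [21]). The ellipse has width $(L\,t\cdot Nt)^{1/2}$ in the direction $n$, and the squares of its semiaxes add up to $L^2/4$. Thus every crack is dominated by a single such hole, simultaneously for all loads.

## 4 Optimal Control of the Crack Shape

We first evaluate a straight crack. For a general $A$, put

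$$\Sigma=2\langle E\;t\otimes t\rangle .$$

In the isotropic case, $\Sigma=E\,\mathrm{Id}$.

Take the segment $S=[-r,r]\times\{0\}$, with $L=2r$ and $\nu=e_2$. For $h\ge0$, choose $u\in V^+(S)$ with

$$[u]=h\sqrt{r^2-x_1^2}\;e_2 .$$

For example, cut off the field $\frac h2\operatorname{Im}\sqrt{(x_1+ix_2)^2-r^2}\;e_2$, with the branch cut on $S$. By (7), $I_\theta(s)=h\sqrt{(r^2\sin^2\theta-s^2)_+}$. Hence

$$M(u)=\frac\pi2hr^2\,\nu\otimes\nu,\qquad\tfrac12\big\langle E\|I_\theta\|_*^2\big\rangle=\frac\pi8h^2r^2\;\nu\cdot\Sigma\nu.\tag{15}$$

Adding $v\in C_c^\infty(\mathbb R^2)^2$ to $u$ changes neither quantity. We claim that the infimum of $a(u+v)$ over such $v$ equals the second one. Define a real $L^2$ tensor field $\zeta$ by

$$\hat\zeta(kn)=E(\theta)\big(t\cdot\widehat{\varepsilon(u)}(kn)t\big)A^{-1}(t\otimes t).$$

Then $\int A\zeta:\zeta$ equals the right-hand side of (8), and the Fourier transform of $\zeta-\varepsilon(u)$ at $kn$ is orthogonal to $t\otimes t$. The transform of a divergence-free symmetric $L^2$ field at $kn$ is a multiple of $t\otimes t$. So $\zeta-\varepsilon(u)$ is orthogonal to all such fields, and therefore lies in the closure of $\varepsilon(C_c^\infty)$. This proves the claim.

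Optimizing over $h$ in (15), we obtain for every segment $S$ with $\nu\cdot\sigma\nu\ge0$

$$W^+(S)\ge\frac{\pi L^2}4\,\frac{(\nu\cdot\sigma\nu)^2}{\nu\cdot\Sigma\nu}.\tag{16}$$

**Theorem 4.1** *Let $A$ be arbitrary and $\sigma=p\Sigma$ with $p>0$. Let $\Sigma_{\max}$ be the largest eigenvalue of $\Sigma$. Then both problems* (3) *have the value $\frac\pi4p^2L^2\Sigma_{\max}$. It is attained by every segment whose normal is an eigenvector for $\Sigma_{\max}$.*

*Proof* Take $\rho=pE$ in (11). By (4),

$$W\le\frac\pi4p^2L\;\Sigma:N\le\frac\pi4p^2L^2\Sigma_{\max}.$$

The matching lower bound for $W^+$ is (16). □

If $A$ has square symmetry, then $\Sigma$ is a multiple of the identity, so Theorem 4.1 covers equibiaxial tension and internal pressure.

For $\sigma_1\ne\sigma_2$, the last term of (14) prevents that estimate from giving the exact value of (3). The main theorem removes this loss for the loads (2).

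**Theorem 4.2** *There are absolute constants $\eta_0\in(0,1)$ and $C$ with the following property. Let $A$ be isotropic and let $\sigma$ satisfy* (2). *Then every crack of length $L$ satisfies*

$$W^+(\gamma)\le W(\gamma)\le W_G=\frac{\pi\sigma_2^2L^2}{4E}.\tag{17}$$

*Each of the equalities $W^+(\gamma)=W_G$ and $W(\gamma)=W_G$ holds if and only if $\gamma$ is a segment with $\sigma\nu=\sigma_2\nu$. Moreover, for every crack there is a segment $S$ of length $L$, with unit normal $e$, such that*

$$\frac1L\int_\gamma\Big((\nu\times e)^2+\min\Big\{1,\frac{\operatorname{dist}(x,S)^2}{L^2}\Big\}\Big)\le C\Big(1-\frac{W(\gamma)}{W_G}\Big).\tag{18}$$

*Proof* By rescaling lengths, displacements and energy, we may assume $L=2$, $E=4$ and $\sigma_2=1$. Then $W_G=\pi/4$. By Theorem 3.2, the equibiaxial deficit

$$\delta(u)=\tfrac12a(u)-\operatorname{tr}M(u)+\frac\pi4\tag{19}$$

is nonnegative. Theorem 5.1 below gives an absolute constant $C_*\ge1$ with $M(u)\ge-C_*\delta(u)\,\mathrm{Id}$.

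Put $\eta_0=1/(2C_*)$. We have $\sigma=\mathrm{Id}-\eta\,\xi\otimes\xi$ with $|\xi|=1$ and $0\le\eta\le\eta_0$. Therefore

$$\Pi_\sigma(u)+\frac\pi4=\delta(u)+\eta\;\xi\cdot M(u)\xi\ge\tfrac12\delta(u).\tag{20}$$

This proves (17).

By (20), $\inf_u\delta(u)\le2(W_G-W)$. If $W<W_G$, then (18) follows from Theorem 5.1.

If $W=W_G$, the same theorem gives segments $S_k$ of length $2$ with $\int_\gamma\min\{1,\operatorname{dist}(x,S_k)^2\}\to0$. No subsequence escapes to infinity, because the integral would then tend to $2$. So a subsequence converges to a segment $S$ containing almost all of $\gamma$. The lengths agree, hence $\gamma=S$, and (18) holds in this case too. Now $\det N=0$, and (14) forces $|\sigma\nu|=\sigma_2$, that is, $\sigma\nu=\sigma_2\nu$.

Conversely, (16) shows that $W^+=W_G$ for every such segment. □

## 5 Shape Stability of the Straight Crack

In this section $A$ is isotropic, $E=4$ and $L=2$. The constants $c,C>0$ and those implied by $O(\cdot)$ are absolute.

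**Theorem 5.1** *Let $u\in V(\gamma)$, and let $\delta>0$ satisfy $\delta(u)\le\delta$, with $\delta(u)$ as in* (19). *Then*

$$M(u)\ge-C\delta\,\mathrm{Id},\tag{21}$$

*and there is a segment $S$ of length $2$, with unit normal $e$, such that*

$$\int_\gamma\big((\nu\times e)^2+\min\{1,\operatorname{dist}(x,S)^2\}\big)\le C\delta.\tag{22}$$

*Proof* By Theorem 3.2 and homogeneity, $|M(u)|^2\le Ca(u)$. Then (19) gives $|M(u)|^2\le C(1+\delta)$. So both claims are immediate if $\delta$ exceeds a fixed positive constant, and we may assume that $\delta$ is small.

Inequality (10) with $\rho=1$ gives

$$\big\langle D(I_\theta,P_\theta)\big\rangle+\frac\pi8\langle\bar w^2-w^2\rangle+\frac\pi8\big(2-\langle\bar w^2\rangle\big)\le\delta.\tag{23}$$

All three terms are nonnegative, by Lemma 3.1 and (4).

*Step 1: the normal is almost constant.* For unit vectors $\nu,\nu'$,

$$\big\langle(|\nu\cdot t|-|\nu'\cdot t|)^2\big\rangle\ge\tfrac14\big\langle((\nu\cdot t)^2-(\nu'\cdot t)^2)^2\big\rangle=\tfrac18(\nu\times\nu')^2 .$$

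Also

$$2-\langle\bar w^2\rangle=\tfrac12\int_\gamma\int_\gamma\big\langle(|\nu(x)\cdot t|-|\nu(x')\cdot t|)^2\big\rangle .$$

By (23), there is a unit vector $e$ with $\int_\gamma(\nu\times e)^2\le C\delta$. Orient $\nu$ so that $\nu\cdot e\ge0$. Then $\int_\gamma|\nu-e|^2\le C\delta$. Replacing $e$ by the unit vector along $\int_\gamma\nu$ can only decrease this integral. After a rotation we thus have $e=e_2$ and

$$\int_\gamma|\nu-e_2|^2=2\int_\gamma(1-\nu_2)\le C\delta,\qquad\int_\gamma\nu_1=0.\tag{24}$$

*Step 2: three good projections.* By (23) and Chebyshev's inequality, we can choose angles $\theta_j$, $j=1,2,3$, whose cotangents $m_j$ satisfy

$$m_1\in[-1,-\tfrac34],\qquad m_2\in[-\tfrac14,\tfrac14],\qquad m_3\in[\tfrac34,1],$$

and for which

$$D(I_j,P_j)+\bar w_j^2-w_j^2\le C\delta.\tag{25}$$

Here the index $j$ stands for $\theta_j$. Put $h_j=\sin\theta_j\ge1/\sqrt2$. The corresponding directions and projections are

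$$t^j=h_j(m_j,1),\qquad p_j(x)=h_j(x_1-m_jx_2).$$

The set $B_0=\{x\in\gamma\mid|\nu-e_2|>1/4\}$ has length $O(\delta)$, and $\nu\cdot t^j\ge2/5$ outside it. By (24), $\bar w_j=\int_\gamma\nu\cdot t^j+O(\delta)=2h_j+O(\delta)$. By (25),

$$\bar w_j-w_j=O(\delta),\qquad r_j:=w_j/2=h_j+O(\delta).$$

Let $B_j$ be the set of points of $\gamma$ that share their value of $p_j$ with another point of $\gamma$. The area formula gives $\int_{B_j}|\nu\cdot t^j|\le2(\bar w_j-w_j)$. Hence $B_j\setminus B_0$ has length $O(\delta)$.

Define $Y_j(s)=|P_j\cap(-\infty,s)|/r_j-1$. By Lemma 5.1, proved below,

$$\int_{P_j}|I_j-r_jb(Y_j)|^2\le C\delta,\tag{26}$$

and $Y_j(s)=s/r_j+\text{const}+O(\delta)$ on $P_j\setminus Z_j$, where $|Z_j|\le C\delta$.

Remove from $\gamma$ the sets $B_0,\dots,B_3$ and $p_j^{-1}(Z_j)$, $j=1,2,3$. Call the remaining set $\gamma'$. Then $\mathcal H^1(\gamma\setminus\gamma')\le C\delta$, and so $|P_j\setminus p_j(\gamma')|\le C\delta$. A line parallel to $t^j$ through a point of $\gamma'$ meets $\gamma$ at that point only.

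The functions $y_j=Y_j\circ p_j$ take values in $[-1,1]$. Since $h_j/r_j=1+O(\delta)$, there are constants $s_j$ such that

$$y_j(x)=x_1-m_jx_2-s_j+O(\delta)\qquad\text{uniformly on }\gamma'.\tag{27}$$

The map $Y_j$ carries Lebesgue measure on $P_j$ to $r_j\,dy$ on $(-1,1)$. On $\gamma'$, the map $p_j$ is injective with Jacobian $h_j(\nu_2+m_j\nu_1)\ge2/5$. Changing variables, and using (24) to replace $\nu_2$ by $1$, we get for bounded Borel functions $\Phi$

$$\int_{\gamma'}\Phi(y_j)(1+m_j\nu_1)=\int_{-1}^1\Phi+O(\delta)\sup|\Phi|,\qquad\int_{\gamma'}|\Phi(y_j)|\le C\int_{-1}^1|\Phi|.\tag{28}$$

*Step 3: the coordinates $y_1$ and $y_3$ almost agree.* We claim that

$$H^2:=\int_{\gamma'}(\arcsin y_1-\arcsin y_3)^2\le C\delta.\tag{29}$$

The idea is that $y_2$ is nearly an average of $y_1$ and $y_3$, while all three have nearly the same distribution. Strict convexity then forces $y_1$ and $y_3$ to be close.

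Write $m_2=\tau m_1+(1-\tau)m_3$, so that $\tau\in[\frac14,\frac34]$, and put $z=\tau y_1+(1-\tau)y_3$. By (27),

$$y_2=z+d+O(\delta)\quad\text{on }\gamma'\tag{30}$$

for a constant $d$. Combine the three identities in (28) with the coefficients $\tau$, $-1$, $1-\tau$. This gives

$$\begin{aligned}\int_{\gamma'}&\big(\tau\Phi(y_1)+(1-\tau)\Phi(y_3)-\Phi(z)\big)=\int_{\gamma'}\big(\Phi(y_2)-\Phi(z)\big)(1+m_2\nu_1)\\&-\int_{\gamma'}\nu_1\Big(\tau m_1\big(\Phi(y_1)-\Phi(z)\big)+(1-\tau)m_3\big(\Phi(y_3)-\Phi(z)\big)\Big)+O(\delta)\sup|\Phi| .\end{aligned}\tag{31}$$

Suppose that $\Phi\circ\sin$ is Lipschitz with an absolute constant. Since $z$ lies between $y_1$ and $y_3$, the last integral is then $O(\sqrt\delta H)$, by (24).

First take $\Phi(y)=y$. The left-hand side of (31) vanishes, and $\int_{\gamma'}(1+m_2\nu_1)\ge1$. Hence

$$|d|\le C(\delta+\sqrt\delta H).\tag{32}$$

Next take

$$\Phi(y)=(1+y)\log(1+y)+(1-y)\log(1-y).$$

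This function is bounded, $\Phi\circ\sin$ is Lipschitz, $\Phi'\in L^1(-1,1)$, and $\Phi''=2/b^2$.

Suppose $y_1\neq y_3$, and let $\kappa$ be the maximum of $b^2$ between these two points. Since $\Phi''\ge2/\kappa$ there, the integrand on the left of (31) is at least $\tau(1-\tau)(y_1-y_3)^2/\kappa$. On each side of its maximum point, the concave function $b^2$ lies above the linear function that falls from $\kappa$ to zero at the end of the interval. Integrating $1/b$, we get

$$|\arcsin y_1-\arcsin y_3|\le2|y_1-y_3|/\sqrt\kappa .$$

So the left-hand side of (31) is at least $\frac3{64}H^2$.

Extend $\Phi'$ by zero and put $d'=|d|+C\delta$. By (30),

$$|\Phi(y_2)-\Phi(z)|\le\int_{y_2-d'}^{y_2+d'}|\Phi'| .$$

By the second estimate in (28) and Fubini's theorem, the first integral on the right of (31) is $O(d')$. Together with (32), this gives $H^2\le C(\delta+\sqrt\delta H)$, and (29) follows.

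*Step 4: conclusion.* By (7) and the choice of $\gamma'$, almost everywhere on $\gamma'$ we have

$$I_j\circ p_j=[u]\cdot t^j=h_j([u_2]+m_j[u_1]).$$

Thus (26) gives

$$\int_{\gamma'}\big|[u_2]+m_j[u_1]-b(y_j)\big|^2\le C\delta .$$

Since $b(y)=\cos(\arcsin y)$, estimate (29) implies $\int_{\gamma'}|b(y_1)-b(y_3)|^2\le C\delta$. Comparing $j=1$ with $j=3$, we find

$$\int_{\gamma'}[u_1]^2+\int_{\gamma'}\big|[u_2]-b(y_1)\big|^2\le C\delta.\tag{33}$$

The set $P_j\setminus p_j(\gamma')$ has measure $O(\delta)$. By (26), the bound $b\le1$ and the Cauchy–Schwarz inequality, the integral of $|I_j|$ over this set is $O(\delta)$. Consequently, (6) gives

$$t^j\cdot M(u)t^j=\int_{\gamma'}([u]\cdot t^j)(\nu\cdot t^j)+O(\delta).$$

The three directions are uniformly separated, so the matrices $t^j\otimes t^j$ form a uniformly nondegenerate basis of the symmetric matrices. Therefore $M(u)=\int_{\gamma'}[u]\odot\nu+O(\delta)$. Using (24), (28) and (33), we obtain

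$$M_{11}=O(\delta),\qquad M_{12}=O(\sqrt\delta),\qquad M_{22}=\frac\pi2+O(\sqrt\delta).$$

For a unit vector $\xi$, it follows that $\xi\cdot M\xi\ge(M_{11}-M_{12}^2/M_{22})\xi_1^2\ge-C\delta$. This is (21).

Finally, translate the origin so that $s_1=s_3=0$ in (27). Then $|x-(y_1(x),0)|\le C(|y_1-y_3|+\delta)$ on $\gamma'$. Estimate (22), with $S=[-1,1]\times\{0\}$, follows from (24), (29) and $\mathcal H^1(\gamma\setminus\gamma')\le C\delta$. □

It remains to prove the one-dimensional estimate used in Step 2.

**Lemma 5.1** *Let $f$ and $P$ be as in Lemma 3.1, with $|P|=2r$, $\frac12\le r\le1$, and $D(f,P)\le\delta$ for some $\delta>0$. Put $Y(s)=|P\cap(-\infty,s)|/r-1$. Then*

$$\int_P|f-r\,b(Y)|^2\le C\delta .$$

*Moreover, there is $s_0$ such that $|Y(s)-(s-s_0)/r|\le C\delta$ for all $s\in P$ outside a set of measure at most $C\delta$.*

*Proof* By scaling, assume $r=1$. We use the notation from the proof of Lemma 3.1. In (5), keep only the pairs with exactly one point in $(-1,1)$, or with exactly one point in $P$. This gives

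$$\|g-b\|_*^2\ge\frac2\pi\int_{-1}^1\frac{(g-b)^2}{b^2},\qquad\|f_-\|_*^2\ge\frac2\pi\int f_-^2 .$$

For the second inequality we used $\int_{\mathbb R\setminus P}(s-s')^{-2}ds'\ge2$. The first claim now follows from (13). We also see that the set $T=\{y\in(-1,1)\mid g<b/2\}$ has measure at most $2\pi\delta$.

Divide $(-1,1)$ at the points $\pm(1-2^{-i})$, $i\ge0$. Number the resulting intervals consecutively as $Q_k$, $k\in\mathbb Z$, and let $d_k=|Q_k|$. The function $X(y)-y$ is nondecreasing. Let $\Gamma_k$ be its increment between the endpoints of $Q_k$.

The intervals $Q_{k\pm1}$ have length at least $d_k/2$, and $b^2\ge d_k/2$ on them. For $y\in Q_{k-1}$ and $y'\in Q_{k+1}$,

$$d_k\le y'-y\le5d_k,\qquad X(y')-X(y)\ge y'-y+\Gamma_k .$$

So the bracket in (12) is at least $c\,d_k^{-3}\min(\Gamma_k,d_k)$ on $Q_{k-1}\times Q_{k+1}$.

If $d_k\ge8\pi\delta$, at least half of each of $Q_{k\pm1}$ lies outside $T$. The rectangle then contributes at least $c\min(\Gamma_k,d_k)$ to $R$. The rectangles are disjoint and $R\le\delta$, so

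$$\sum_{d_k\ge8\pi\delta}\min(\Gamma_k,d_k)\le C_1\delta .$$

Put $C_2=\max(8\pi,2C_1)$. If $d_k\ge C_2\delta$, the minimum must be $\Gamma_k$. Hence $X(y)-y$ varies by at most $C_1\delta$ on the interval formed by the closures of these $Q_k$. The rest of $(-1,1)$ has measure at most $4C_2\delta$. Since $X$ preserves measure and $Y(X(y))=y$, the second claim follows. □

## 6 Bodies with Inclusions and Crack Growth

In this section $A$ is isotropic. Under internal pressure, the bound (17) holds without change in every clamped bounded body with rigid or stiffer elastic inclusions of any shape. Indeed, these modifications only shrink the set of displacements or increase $a(u)$.

For body forces, we return to the equilibrium problem of [4]. Let $\Omega$ be a bounded smooth domain, $\omega\Subset\Omega$ a smooth rigid inclusion, and $f\in L^2(\Omega)^2$. Put

$$K(\gamma)=\{u\in V^+(\gamma)\mid u=0\text{ outside }\Omega,\ u|_\omega\text{ is an infinitesimal rigid displacement}\}.$$

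Let $u^0$ minimize $\Pi(u)=\frac12a(u)-\int_\Omega f\cdot u$ in the uncracked body. Define $\sigma^0=A\varepsilon(u^0)$ and

$$W_\Omega(\gamma)=\Pi(u^0)-\inf_{K(\gamma)}\Pi .$$

Fix $x_0\in\Omega\setminus\bar\omega$, and let $U_d$ be the disc of radius $d$ about $x_0$. Assume that $U_{3d_0}\subset\Omega\setminus\bar\omega$ and that $f=0$ in $U_{3d_0}$. Then $\sigma^0$ is smooth in this disc.

**Theorem 6.1** *Under these assumptions, let $W$ be computed for $\sigma=\sigma^0(x_0)$. There is $C$, independent of $\gamma$ and $d$, such that every crack $\gamma\subset U_d$ with $d\le d_0$ satisfies*

$$W_\Omega(\gamma)^{1/2}\le W(\gamma)^{1/2}+CdL.\tag{34}$$

*If $\sigma^0(x_0)$ satisfies* (2), *then*

$$\lim_{d\to0}\ \sup_{\gamma\subset U_d}\frac{W_\Omega(\gamma)}{\mathcal H^1(\gamma)^2}=\frac{\pi\sigma_2^2}{4E}.\tag{35}$$

*Proof* For $v\in K(\gamma)$,

$$\Pi(u^0+v)-\Pi(u^0)=\tfrac12a(v)+\ell(v),\qquad\ell(v)=\int_\Omega\sigma^0:\varepsilon(v)-\int_\Omega f\cdot v .$$

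Cutting off an Airy function of $\sigma^0$ gives a smooth, symmetric, divergence-free field $\tilde\sigma$, compactly supported in $U_{3d_0}$ and equal to $\sigma^0$ in $U_{2d_0}$. Take $\psi\in C_c^\infty(U_{2d_0})$ equal to one near $\bar U_{d_0}$. The functionals $\ell$ and $\int\tilde\sigma:\varepsilon(\cdot)$ agree on $\psi v$. Both vanish on $(1-\psi)v$, which is a test function for the uncracked body. Hence $\ell(v)=\int\tilde\sigma:\varepsilon(v)$.

The Fourier transform of $\tilde\sigma$ decays rapidly and is a multiple of $t\otimes t$ at $kn$. Fourier inversion in polar coordinates gives

$$\tilde\sigma(x)=2\big\langle\rho(\theta,x\cdot n)\;t\otimes t\big\rangle,$$

where $\rho$ is real, bounded, and uniformly Lipschitz in its second argument. The function $I_\theta$ associated with $v$ vanishes for $|s-x_0\cdot n|>d$. Therefore

$$\ell(v)=-2\Big\langle\int\rho(\theta,s)I_\theta(s)\,ds\Big\rangle=-\sigma:M(v)+O(d)\big\langle\|I_\theta\|_{L^1}\big\rangle .$$

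Lemma 3.1 applied to $|I_\theta|$, together with (8), bounds the last average by $CL\,a(v)^{1/2}$. Also $|\sigma:M(v)|\le(2W(\gamma)a(v))^{1/2}$. These estimates prove (34).

The upper bound in (35) now follows from Theorem 4.2. For the lower bound, take an optimal segment $S$ through the origin and an almost minimizing $v\in V^+(S)$. Use the fields $r\,v((x-x_0)/r)$ on the cracks $x_0+rS$, and let $r\to0$. □

Next we consider fluid-driven fracture in the plane, in the variational formulation of [6, 7]. For a toughness $G_c>0$ and an injected area $Q>0$, the total energy of a crack is

$$\mathcal E_Q(\gamma)=\inf\big\{\tfrac12a(u)\mid u\in V^+(\gamma),\ \operatorname{tr}M(u)=Q\big\}+G_c\mathcal H^1(\gamma).$$

**Theorem 6.2** *In the isotropic plane, the minimizers of $\mathcal E_Q$ among all cracks are exactly the segments of length*

$$L_Q=\Big(\frac{2EQ^2}{\pi G_c}\Big)^{1/3}.$$

*Let $0<Q_1<Q_2<\cdots$ and $\gamma_0=\emptyset$, and let $\gamma_i$ minimize $\mathcal E_{Q_i}$ among the cracks containing $\gamma_{i-1}$. These minimizers exist, and every $\gamma_i$ is a segment of length $L_{Q_i}$.*

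*Proof* By homogeneity, the infimum in $\mathcal E_Q$ equals $Q^2/(4W^+(\gamma))$, where $W^+$ is computed for $\sigma=\mathrm{Id}$. By Theorem 4.2,

$$\mathcal E_Q(\gamma)\ge\frac{EQ^2}{\pi L^2}+G_cL,$$

with equality exactly for segments. The right-hand side has its only minimum at $L_Q$. The second claim follows by induction, since a segment of length $L_{Q_{i-1}}$ is contained in one of length $L_{Q_i}$. □

*Remark 6.1* Assume (2), and let $\gamma_l$ be an increasing family of cracks with $\mathcal H^1(\gamma_l)=l$, $l>0$. The energy release rate $G(l)=\frac{d}{dl}W^+(\gamma_l)$, whose negative is the cost used in [4], exists almost everywhere by monotonicity. Theorem 4.2 gives

$$\int_0^LG(l)\,dl\le\frac{\pi\sigma_2^2L^2}{4E},\qquad\sup_{l>0}\big(G_cl-W^+(\gamma_l)\big)\ge\frac{EG_c^2}{\pi\sigma_2^2}.$$

For the second inequality, take $l=2EG_c/(\pi\sigma_2^2)$. Both are equalities for a growing segment normal to the largest stress. Thus, for these loads, Griffith's energy barrier is the lowest one over all such crack paths.

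## 7 Conclusions and Further Remarks

For an isotropic plane under equibiaxial or nearly equibiaxial tension, the crack shape problem (3) has been solved in the class of all rectifiable sets. Curving, branching or splitting a crack of given length always releases less energy than the optimal segment. The optimal value and the optimal shapes are the same with and without the nonpenetration condition.

Three questions remain open. The first is the full range of loads for which segments are optimal. We expect it to include uniaxial tension, where Theorem 3.2 leaves a gap of less than six percent. The kink expansions of [22] suggest that, for traction-free faces, it excludes pure shear. The second is whether the pointwise energy release rate of a smooth arc is also largest for the segment; we have bounded only its integral. The third is the three-dimensional problem, for which the penny-shaped crack is the natural candidate.
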